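# Tight bounds for approximating the Vapnik-Chervonenkis dimension under the randomized exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Linial, Mansour and Rivest observed that the VC dimension of a concept class, given as an $n\times n$ matrix, can be found by exhaustive search in time $n^{O(\lg n)}$, and asked for a faster algorithm. Cutting the search short gives a factor $g$ approximation in time $n^{O((\lg n)/g)}$. Assuming the randomized exponential time hypothesis, we prove that this is optimal, up to a constant factor in the exponent, for every efficiently computable nondecreasing factor $1\le g=o(\lg n)$. The same holds for the Littlestone dimension. Under this hypothesis, therefore, every constant factor requires time $n^{\Omega(\lg n)}$, and no factor $o(\lg n)$ is achievable in polynomial time. The proof is a direct algebraic reduction from 3-SAT and does not use the PCP theorem. Under a nondeterministic form of the hypothesis, the reduction also limits combinatorial characterizations of the classes of small dimension.

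## 1 Introduction

### 1.1 The Discrete VC Problem

A finite concept class $\mathcal C$ can be written as a 0-1 matrix, with a row for each concept and a column for each instance. Let $n$ bound the number of rows and of columns, and write $\lg$ for $\log_2$.

Two parameters measure how hard $\mathcal C$ is to learn. The *VC dimension* $\mathrm{VC}(\mathcal C)$ is the largest size of a set of instances on which the concepts realize all labelings. It governs the number of examples needed for pac-learning. The *Littlestone dimension* $\mathrm{LD}(\mathcal C)$ is the largest depth of a complete binary decision tree, with instances as queries, in which every leaf is reached by some concept. It is the optimal mistake bound in on-line learning [14]. We have
$$\mathrm{VC}(\mathcal C)\le \mathrm{LD}(\mathcal C)\le \lg n .$$

Exhaustive search decides whether either dimension is at least $t$ in time $n^{O(t)}$. Call $z$ a *$g$-approximation* of a number $z^*$ if $z^*/g\le z\le z^*$. For $1\le g\le \lg n$, stopping the search at $t=\lceil(\lg n)/g\rceil$ gives a $g$-approximation in time $n^{O((\lg n)/g)}$. We ask whether any algorithm does substantially better.

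**Definition 1.1** *The* randomized exponential time hypothesis *(randomized ETH) states that, for some $\eta>0$, no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $N$ clauses in time $O(2^{\eta N})$.*

By the sparsification lemma [11], it makes no difference whether $N$ counts clauses or variables.

### 1.2 Previous Results about Computing the Dimension

Linial, Mansour and Rivest [13] introduced the problem. They also showed that the matrices of VC dimension one are those which two simple deletion rules reduce to the empty matrix. They left two questions open: to improve on exhaustive search, and to characterize higher dimensions.

Papadimitriou and Yannakakis [18] proved the problem complete for the class LOGNP, which yields a quasi-polynomial lower bound for exact computation under ETH. Frances and Litman [8] transferred the hardness to the Littlestone dimension. Downey, Evans and Fellows [7] proved the parameterized VC problem W[1]-complete.

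The closest results concern approximation. Manurangsi and Rubinstein [17] showed, under randomized ETH, that time $n^{\lg^{1-o(1)}n}$ is needed to approximate the VC dimension within $2-o(1)$, or the Littlestone dimension within some constant greater than one. Manurangsi [15] excluded polynomial-time $o(\lg n)$-approximations of both dimensions, and obtained further running time bounds, by a reduction from the biclique problem. His $o(\lg n)$ result assumes either the stronger hypothesis Gap-ETH or a strong form of the planted clique hypothesis. To our knowledge, no lower bound matching exhaustive search across the range of approximation factors was known under a worst-case hypothesis.

### 1.3 Our contributions

Our main result is an unconditional reduction. It turns a formula of size $DM$ into a matrix of size $2^{O(M)}$ whose dimension is either at least $M$ or only $O(D)$.

**Theorem 1.1** *There are an integer $C$ and a randomized algorithm with the following properties. The input is a 3-CNF formula with $N$ clauses and integers $1\le D\le M$ with $DM\ge N$. In time $2^{O(M)}$ the algorithm outputs an $n\times n$ matrix, where $n=2^{CM}$.*

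1. *If the formula is satisfiable, then $\mathrm{VC}\ge M$ for every outcome of the random choices.*
2. *If it is not, then $\mathrm{LD}\le CD$ with probability at least $0.99$.*

Call an integer function $K(n)$ *regular* if it is computable in time $O(n)$ and $K(2n)\le 2K(n)$ for all large $n$.

**Theorem 1.2** *Assume randomized ETH. There are constants $c,\delta,K_0>0$ such that the following holds for every regular $K$ with $K_0\le K(n)<c\lg n$ for all large $n$. No bounded-error randomized algorithm running in time $O(n^{\delta K(n)})$ distinguishes matrices with $\mathrm{VC}\ge c\lg n$ from matrices with $\mathrm{LD}\le K(n)$.*

**Corollary 1.1** *Assume randomized ETH. Let $g(n)\ge1$ be nondecreasing and computable in time $O(n)$, with $g(n)=o(\lg n)$. The time needed for a $g$-approximation of the VC dimension, or of the Littlestone dimension, is*
$$n^{\Theta((\lg n)/g)} .$$
*The constants in the exponent do not depend on $g$.*

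Thus any constant factor requires an exponent of the same order as exact computation. At the other end, Theorem 1.2 with large constant $K$ excludes every polynomial-time $o(\lg n)$-approximation, with no gap hypothesis. Section 5.2 applies the reduction to the characterization question of [13].

Several ingredients come from earlier work.

- Bivariate encodings combined with routing are used by Polishchuk and Spielman [19].
- Checking a claimed sum of products of polynomials at a few points is the idea of a protocol of Aaronson and Wigderson [1] and of the linear test in Ligero [3]. Our decoding step follows Welch and Berlekamp [23].
- Hardness of approximation was derived from gap-free hypotheses in [2, 10, 12, 20], with algebraic curves in [12, 20].
- Bits are packed into field elements as in Cascudo et al. [6].
- The connection between these dimensions and all-ones submatrices is the basis of [15].

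The new step is a test with exponentially small error which, combined with these tools, loses only constant factors for all $D$ and $M$.

## 2 The idea of the reduction

We encode a satisfying assignment by a few low-degree functions $\Phi(x,y)$. The instances are divided into $d=\Theta(M)$ blocks. An instance in block $i$ claims to be the restriction of these functions to the lines $x=\omega_i$ and $y=\omega_i$. The formula becomes a system of equations that each instance can check by itself.

The concepts check that the instances come from common functions. There is one random test for each of the $2^d$ subsets of the blocks, and a concept is an answer to one test. A test has two parts. The first forces the two families of lines to describe two rational functions with few poles. The second forces these functions to be equal. One has a denominator only in $x$ and the other only in $y$, so equality removes the denominators. A false collection of instances therefore passes very few tests, and this keeps the dimension small.

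Ordinary polynomials would lose logarithmic factors when $D$ is close to $M$. We use functions on a curve instead.

### 2.1 Curves

Let $q=2^e$ and $F=\mathbb F_q$, and let $\bar F$ be the algebraic closure of $F$. For a curve over $\mathbb F_2$ with a rational point $\infty$, let $A_m=L(m\infty)$. This is the $\mathbb F_2$-space of functions having no poles except one of order at most $m$ at $\infty$. Write $A_m(F)$ and $A_m(\bar F)$ for its extensions of scalars. See [22] for background.

**Lemma 2.1** *Let $e\ge 32$ be a power of two and let $k\ge1$. There is a smooth, projective, geometrically irreducible curve over $\mathbb F_2$ of genus at most $k$, with a rational point $\infty$ and a set $\Omega$ of $F$-points, such that*
$$|\Omega|\ge(\sqrt q-1)k/2$$
*and $\Omega$ is a union of Frobenius orbits of size $e$. Bases of the spaces $A_m$ for $m\le 9k$, tabulated on $\Omega$, can be computed in time polynomial in $k$ and $q$.*

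**Proof:** Let $r=\sqrt q$, and let $T_\ell=\mathbb F_2(x_1,\dots,x_\ell)$, where
$$x_{j+1}^r+x_{j+1}=\frac{x_j^r}{x_j^{r-1}+1}.$$
Garcia and Stichtenoth [9] proved the following about $T_\ell F$. It has degree $r^{\ell-1}$ over $F(x_1)$ and genus less than $r^\ell$. The pole of $x_1$ is totally ramified. Every place $x_1=a$ with $a\in F\setminus\mathbb F_r$ splits completely. Shum et al. [21] compute bases of its one-point spaces, tabulated at the split places, in time polynomial in the number of these places.

We refine the tower into quadratic steps, in the manner of [4]. Let $\wp(x)=x^2+x$. Since $e/2$ is a power of two, $x^r+x$ is the $(e/2)$-fold iterate of $\wp$. Hence for every power of two $h>1$, one of the fields $E=T_{\ell-1}(\wp^{b}(x_\ell))$, with $0\le b<e/2$, has degree $h$ over $\mathbb F_2(x_1)$. The Hurwitz formula gives
$$\mathrm{genus}(E)-1\le\frac{\mathrm{genus}(T_\ell)-1}{[T_\ell:E]}<rh .$$

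If $k<2r$, take $h=1$ and $E=\mathbb F_2(x_1)$. Otherwise take the largest power of two $h$ with $rh\le k$. In both cases the genus is at most $k$ and $h\ge k/(2r)$. Total ramification gives a rational point $\infty$ and shows that the constant field is $\mathbb F_2$.

Let $\Omega$ consist of the $h(r^2-r)$ points above $F\setminus\mathbb F_r$. Every element of $F\setminus\mathbb F_r$ has degree $e$ over $\mathbb F_2$, so every orbit has size $e$.

When $h=1$, the spaces $A_m$ consist of polynomials. Otherwise $A_m$ consists of the functions in the space $L(m[T_\ell:E]\infty)$ of $T_\ell F$ that commute with Frobenius and are invariant under translation of $x_\ell$ by $\ker\wp^b$. These are $\mathbb F_2$-linear conditions on the tables of values, which determine the functions since $m<|\Omega|$. □

We use the following standard consequences of the Riemann-Roch theorem and the degree formula.

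- **(R1)** $m+1-k\le\dim A_m\le m+1$, and $A_mA_{m'}\subseteq A_{m+m'}$.
- **(R2)** If $G$ is an effective divisor, a nonzero function in $L(G)$ has at most $\deg G$ zeros.
- **(R3)** A function in $A_{3k}(F)$ can take arbitrary values in $F$ at any $k$ points of $\Omega$. If $k=De$, a function in $A_{3k}$ can take arbitrary values in $F$ at any $D$ points from distinct orbits.

### 2.2 Packing bits

Write $x\circ y$ for the entrywise product. The next lemma is a form of the reverse multiplication-friendly embedding of [6]. We include the proof to fix the parameters.

**Lemma 2.2** *Let $e\ge256$ be a power of two, and let $k=De$ and $s=k/256$. On the curve of Lemma 2.1 there are $\mathbb F_2$-linear maps $\mathrm{enc}:\mathbb F_2^s\to A_{3k}$ and $\mathrm{dec}:A_{6k}\to\mathbb F_2^s$ such that*
$$\mathrm{dec}(\mathrm{enc}(x)\,\mathrm{enc}(y))=x\circ y. \tag{1}$$
*They can be computed in time $2^{O(e^2)}k^{O(1)}$.*

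**Proof:** Put $\ell=e/256$. We first find linear maps $\varphi:\mathbb F_2^\ell\to F$ and $\psi:F\to\mathbb F_2^\ell$ with $\psi(\varphi(x)\varphi(y))=x\circ y$.

Take an auxiliary curve from Lemma 2.1 with parameters $32$ and $k'=32\ell=e/8$. By (R3), a vector $x\in\mathbb F_2^\ell$ lifts linearly to a function in its space $A_{3k'}$ whose values at $\ell$ fixed points are the entries of $x$. Since $e\ge4k'+3$, this curve has a place of degree $e$ [22, Corollary 5.2.10]. Let $\varphi(x)\in F$ be the residue of the lift at that place.

Since $e>6k'$, taking residues is injective on $A_{6k'}$. So $\varphi(x)\varphi(y)$ linearly determines the product of the two lifts, and hence $x\circ y$. This gives $\psi$. Such a pair can be found by exhaustive search in time $2^{O(e^2)}$.

Now fix $D$ points from distinct orbits on the main curve. To compute $\mathrm{enc}(x)$, cut $x$ into $D$ pieces, apply $\varphi$ to each, and interpolate linearly using (R3). To compute $\mathrm{dec}$, evaluate at these points and apply $\psi$. □

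Taking $y$ to be the all-ones vector shows that $\mathrm{enc}$ is injective. Since (1) is bilinear, it remains true when the scalars are extended to $\bar F$.

### 2.3 Parameters

Given $N,D,M$ as in Theorem 1.1, let $e$ be the least power of two with $e\ge512\sqrt{M/D}$. Set
$$q=2^e,\qquad k=De,\qquad s=k/256,\qquad d=ke/8 .$$
Then
$$s^2\ge 4DM\ge3N,\qquad M\le d\le2^{17}M,\qquad q^{k/4}=2^{2d}. \tag{2}$$
Fix the curve and the maps given by Lemmas 2.1 and 2.2. They can be computed in time $2^{O(d)}$. The set $\Omega$ contains at least $(2^{e/2}-1)k/(2e)\ge d$ orbits.

## 3 From formulas to equations

Let $V=A_{6k}$. Choose a basis $b_1,\dots,b_\kappa$ of $V$ in which $b_1,\dots,b_s$ are the encodings of the unit vectors. A tensor $\Phi\in V\otimes V$ is a function of two points of the curve. It has unique expansions
$$\Phi=\sum_c\Phi_c\otimes b_c=\sum_c b_c\otimes\Phi'_c .$$
We call the functions $\Phi_c\in V$ its *left coordinates* and the functions $\Phi'_c\in V$ its *right coordinates*.

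**Definition 3.1** *A* system *in $L$ unknown tensors is a set of polynomial equations in their $2L\kappa$ coordinates, each of degree at most two and with coefficients in $V$. A* solution *is a choice of tensors for which the equations hold as identities of functions on the curve.*

We consider solutions over $\mathbb F_2$, with tensors in $V\otimes V$, and over $\bar F$, with tensors in $V(\bar F)\otimes V(\bar F)$.

**Lemma 3.1** *There is an absolute constant $L$ for which the following holds. Given $\mathrm{enc}$ and $\mathrm{dec}$, one can construct from the formula, in polynomial time, a system in $L$ tensors. If the formula is satisfiable, the system has a solution over $\mathbb F_2$. If the system has a solution over $\bar F$, the formula is satisfiable.*

**Proof:** We first express satisfiability by relations among $s\times s$ arrays. We may assume that each clause has exactly three literal occurrences. Give each occurrence its own cell, as (2) permits.

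Let $\mu$ permute the occurrences of each variable cyclically, and let $\nu$ permute the three occurrences in each clause cyclically. Both fix the unused cells. Let the array $S$ be 1 at positive occurrences and 0 elsewhere. Consider the relations
$$\mu X=X,\qquad Y=X+S,\qquad Y\circ\nu Y\circ\nu^2Y=0. \tag{3}$$
A satisfying assignment, written into $X$ with zeros in the unused cells, solves (3). Conversely, a solution over $\bar F$ gives each variable one value. In every clause some entry of $Y$ vanishes, so that variable has the Boolean value which satisfies the clause. Variables with non-Boolean values may be assigned arbitrarily.

Every permutation of the cells is a product of three permutations, acting within rows, within columns, and within rows. To see this, join the source row of each cell to its destination row. The resulting bipartite multigraph is $s$-regular, so it has a proper edge coloring with $s$ colors. Route each cell through the column given by its color.

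Thus (3) can be written with a constant number of arrays and of relations of the following kinds:

1. $Z=X+S$ or $Z=S$, for a known array $S$;
2. $Z=X\circ Y$;
3. $Z$ is obtained from $X$ by a known permutation within each row;
4. the same, within each column.

Represent an array $X$ by the tensor $\hat X=\sum_{a,c\le s}X_{ac}\,b_a\otimes b_c$. The equations $\hat X_c=\hat X'_c=0$ for $c>s$ say exactly that a tensor has this form. For $c\le s$, the left coordinate $\hat X_c$ is the encoding of column $c$ of $X$. Relations of the first kind are then affine equations.

For a relation of the second kind, introduce a tensor $W$ with
$$W_c=\hat X_c\hat Y_c\qquad(c\le s).$$
For the third kind, column $c$ of $Z$ is $\sum_aB_{ca}\circ(\text{column }a\text{ of }X)$, for known vectors $B_{ca}\in\mathbb F_2^s$. Here introduce $W$ with
$$W_c=\sum_{a\le s}\mathrm{enc}(B_{ca})\hat X_a\qquad(c\le s).$$
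In both cases the right sides lie in $V$, and we require $W_c=0$ for $c>s$. By (1), the desired relation is equivalent to
$$\hat Z=(\Lambda\otimes\mathrm{id})W,$$
where $\Lambda(f)=\mathrm{enc}(\mathrm{dec}(f))$. In right coordinates this reads $\hat Z'_a=\sum_c\Lambda_{ac}W'_c$, where $(\Lambda_{ac})$ is the matrix of $\Lambda$. These are linear equations with coefficients in $\mathbb F_2$.

The fourth kind is handled by exchanging left and right. □

## 4 From equations to concepts

### 4.1 The construction

Let $I$ index the $2L\kappa$ coordinates of the system. For $\alpha\in F^I$, write $\alpha_{l,c}$ and $\alpha'_{l,c}$ for the entries belonging to the left and right coordinates of tensor $l$. Choose $d$ orbits $O_1,\dots,O_d$ in $\Omega$ and a point $\omega_i$ in each.

An *instance in block $i$* is a pair $(i,\alpha)$, where $\alpha\in F^I$ satisfies the equations of the system with their coefficients evaluated at $\omega_i$. We call $\alpha$ its *label*. If $\omega$ is the $j$-th Frobenius image of $\omega_i$, let $\alpha[\omega]$ be obtained by raising every entry of $\alpha$ to the power $2^j$. The coefficients are defined over $\mathbb F_2$, so $\alpha[\omega]$ satisfies the equations evaluated at $\omega$.

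A *random test* consists of three independent, uniform choices:

- a vector of functions $R\in A_{3k}(F)^I$;
- a sequence $\sigma_1,\dots,\sigma_k$ of distinct points of $\Omega$;
- a sequence $\tau_1,\dots,\tau_k$ of distinct points of $\Omega$.

Using (R3), attach to the test functions $\rho_c,\rho'_c\in A_{3k}(F)$, for $c\le\kappa$, such that
$$\rho_c(\sigma_j)=b_c(\tau_j),\qquad \rho'_c(\tau_j)=b_c(\sigma_j)\qquad(j\le k).$$

An *answer* to the test is a tuple $p=(p_0,p_1,p_1',\dots,p_L,p'_L)$ of functions in $A_{9k}(F)$ satisfying
$$p_l(\sigma_j)=p'_l(\tau_j)\qquad(1\le l\le L,\ j\le k). \tag{4}$$
The answer *agrees* with $(i,\alpha)$ if, for all $\omega\in O_i$ and $1\le l\le L$,
$$\begin{aligned}
p_0(\omega)&=\sum_{\lambda\in I}R_\lambda(\omega)\,\alpha_\lambda[\omega],\\
p_l(\omega)&=\sum_c\rho_c(\omega)\,\alpha_{l,c}[\omega],\\
p'_l(\omega)&=\sum_c\rho'_c(\omega)\,\alpha'_{l,c}[\omega].
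\end{aligned} \tag{5}$$

**Algorithm "Build-Class":**

1. List all instances.
2. For each $u\in\{0,1\}^d$, draw an independent random test, called test $u$.
3. For each $u$ and each answer $p$ to test $u$, create a concept $(u,p)$. It contains $(i,\alpha)$ if and only if $u_i=1$ and $p$ agrees with $(i,\alpha)$.

There are at most $d\,q^{2L\kappa}$ instances and at most $2^dq^{(2L+1)(9k+1)}$ concepts. Since $q^k=2^{8d}$, both numbers are at most $2^{Bd}$ for an absolute integer constant $B$. The algorithm runs in time $2^{O(d)}$.

### 4.2 Satisfiable formulas

**Lemma 4.1** *If the formula is satisfiable, the class has VC dimension at least $d$, whatever tests are drawn.*

**Proof:** Take a solution $\Phi^1,\dots,\Phi^L$ over $\mathbb F_2$, with coordinates $(f_\lambda)_{\lambda\in I}$. In block $i$, choose the instance with label $\alpha=(f_\lambda(\omega_i))_\lambda$. The $f_\lambda$ commute with Frobenius, so $\alpha[\omega]=(f_\lambda(\omega))_\lambda$ throughout $O_i$.

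For any test, put
$$p_0=\sum_\lambda R_\lambda f_\lambda,\qquad p_l=\sum_c\rho_cf_{l,c},\qquad p'_l=\sum_c\rho'_cf'_{l,c}.$$
These functions lie in $A_{9k}(F)$, and both sides of (4) equal $\Phi^l(\sigma_j,\tau_j)$. So $p$ is an answer, and it agrees with all $d$ chosen instances. The concept $(u,p)$ obtained from test $u$ labels them by $u$. Hence they are shattered. □

### 4.3 Unsatisfiable formulas

A test *accepts* a set $Y$ of instances if some answer to it agrees with every member of $Y$. We show that two kinds of sets are rarely accepted.

**Definition 4.1** *A set of instances is* spread *if it has $40D$ members, all in different blocks. It is* crowded *if each block that it meets contains at least two of its members, its labels in each block are affinely independent over $F$, and its size exceeds the number of blocks it meets by exactly $D$.*

**Lemma 4.2** *If the formula is unsatisfiable, a random test accepts a given spread set with probability at most $2^{-2d}$.*

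**Proof:** Let $J$ be the union of the orbits of its blocks, so that $|J|=40k$. For $\lambda\in I$, define $x_\lambda\in F^J$ by $x_\lambda(\omega)=\alpha_\lambda[\omega]$, using the label in the block of $\omega$. Let $\mathcal X\subseteq\bar F^J$ be the $\bar F$-span of these vectors. Say that $x\in\mathcal X$ *has a denominator* if there are $y\in A_{9k}(\bar F)$ and a nonzero $z\in A_{3k}(\bar F)$ with $zx=y$ on $J$.

*Step 1: we may assume that every vector has a denominator.* By the first equation of (5), acceptance requires $R$ to lie in the kernel of the $F$-linear map
$$R\longmapsto\sum_\lambda R_\lambda x_\lambda\pmod{A_{9k}(F)|_J}.$$
Suppose that $x=\sum_\lambda a_\lambda x_\lambda$ has no denominator. After extending scalars to $\bar F$, the map is injective on $\{(a_\lambda z)_\lambda:z\in A_{3k}(\bar F)\}$. By (R1), its rank exceeds $2k$. Rank is unchanged by extension of scalars, so the acceptance probability is at most $q^{-2k}$, which suffices by (2).

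*Step 2: the vectors come from functions with few poles.* Say that a function $f$ *matches* $x$ if it has at most $9k$ poles, counted with multiplicity, and is regular and equal to $x$ at all but at most $3k$ points of $J$. If $zx=y$ as above, then $y/z$ matches $x$.

Any linear relation among at most three vectors is inherited by functions matching them. Indeed, the corresponding combination of functions has at most $27k$ poles and at least $31k$ zeros. So each $x\in\mathcal X$ has a unique matching function $f_x$, and $x\mapsto f_x$ is linear.

Only finitely many points are poles of some $f_x$. At each of them, the vectors $x$ for which the pole order is not maximal form a proper subspace. At every other point $\omega\in J$, the condition $f_x(\omega)=x(\omega)$ either holds for all $x$ or defines a proper subspace. Since $\bar F$ is infinite, some $x^*$ avoids all these proper subspaces.

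Let $G$ be the pole divisor of $f_{x^*}$. Let $J_1$ be the set of points of $J$ where $f_{x^*}$ is regular and equal to $x^*$. Then
$$\deg G\le9k,\qquad |J_1|\ge37k,$$
and every $f_x$ lies in $L(G)$ and equals $x$ on $J_1$. Write $f_{l,c}$ and $f'_{l,c}$ for the functions matching the vectors $x_\lambda$.

*Step 3: the left and right descriptions differ.* Set
$$H_l=\sum_cf_{l,c}\otimes b_c,\qquad H'_l=\sum_cb_c\otimes f'_{l,c}.$$
Suppose that $H_l=H'_l$ for every $l$. This tensor belongs both to $L(G)\otimes V(\bar F)$ and to $V(\bar F)\otimes L(G)$, and hence to $V(\bar F)\otimes V(\bar F)$. Its coordinates are the functions $f_{l,c}$ and $f'_{l,c}$.

Substitute these coordinates into an equation of the system. The result lies in $A_{18k}(\bar F)$. It vanishes on $J_1$, because the labels satisfy the equations there. By (R2) it is zero. So the system has a solution over $\bar F$, contrary to Lemma 3.1.

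Fix $l$ with $\Delta=H_l-H'_l\ne0$. Then $\Delta\in U\otimes U$, where $U=L(G+6k\infty)$. Note that $G$ and $\Delta$ depend only on the spread set, and not on the test.

*Step 4: the test finds the difference.* Suppose an answer $p$ agrees with the set. The function $p_l-\sum_c\rho_cf_{l,c}$ lies in $L(G+9k\infty)$ and vanishes on $J_1$, so it is zero. Likewise $p'_l=\sum_c\rho'_cf'_{l,c}$. By (4), every pair $(\sigma_j,\tau_j)$ therefore satisfies
$$\sigma_j\in\operatorname{supp}G\quad\text{or}\quad\tau_j\in\operatorname{supp}G\quad\text{or}\quad\Delta(\sigma_j,\tau_j)=0. \tag{6}$$

A nonzero function in $U$ has at most $15k$ zeros. Hence at most $24k$ points $\sigma\in\Omega$ lie in the support of $G$ or make $\Delta(\sigma,\cdot)$ identically zero. For any other $\sigma$, at most $24k$ points $\tau$ satisfy (6). Given the earlier pairs, the $j$-th pair thus satisfies (6) with probability at most
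$$\frac{48k}{|\Omega|-k}\le\frac{96}{\sqrt q-3}\le q^{-1/4}.$$
All $k$ pairs do so with probability at most $q^{-k/4}=2^{-2d}$. □

**Lemma 4.3** *A random test accepts a given crowded set with probability at most $2^{-2d}$.*

**Proof:** The set meets at most $D$ blocks, whose orbits contain at most $k$ points. By (R3), the vectors $R(\omega)\in F^I$ at these points are independent and uniform.

In each block, subtract one label from the others. This gives $D$ differences in all. Those within a block are linearly independent, and remain so under Frobenius. By (5), acceptance requires that $R(\omega)$ be orthogonal to the corresponding conjugate of each difference, at all $e$ points $\omega$ of its block. These are $De=k$ independent linear conditions over $F$. They hold with probability $q^{-k}\le2^{-2d}$. □

**Lemma 4.4** *Let $t=41BD$. If the formula is unsatisfiable, then with probability at least $0.99$ every spread set and every crowded set is accepted by fewer than $t$ of the $2^d$ tests.*

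**Proof:** These sets have at most $40D$ members, so there are at most $2^{40BdD}$ of them. The tests are independent. A given set is therefore accepted by $t$ or more tests with probability at most $(2^d\cdot2^{-2d})^t=2^{-41BdD}$. The total probability of failure is at most $2^{-BdD}<0.01$. □

**Lemma 4.5** *If the conclusion of Lemma 4.4 holds, the class has Littlestone dimension at most $81D+t$.*

**Proof:** Take a decision tree of depth $h$ in which every leaf is reached. Follow the path on which every label is positive, and let $y_1,\dots,y_h$ be the instances queried. Let $\mathcal C_j$ be the set of concepts containing $y_1,\dots,y_j$. Then
$$\mathcal C_0\supsetneq\mathcal C_1\supsetneq\dots\supsetneq\mathcal C_h\neq\emptyset. \tag{7}$$
Let $U_j$ be the set of $u$ such that $\mathcal C_j$ contains a concept $(u,p)$. We may assume $h\ge41D$.

After applying an inverse power of Frobenius, each equation in (5) is an $F$-affine condition on $\alpha$. So a concept containing several instances of one block contains every instance of that block in their affine hull. By (7), the labels of the $y_j$ within each block are affinely independent.

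If $y_1,\dots,y_{41D}$ meet at least $40D$ blocks, they include a spread set. Otherwise their number exceeds the number of blocks they meet by more than $D$, and they include a crowded set. Every test in $U_{41D}$ accepts this set. Hence $|U_{41D}|<t$.

Call step $j$ *fresh* if $y_j$ lies in a new block and fewer than $40D$ blocks have appeared before it. There are at most $40D$ fresh steps.

At any other step, whether a concept $(u,p)\in\mathcal C_{j-1}$ contains $y_j$ depends only on $u$. If the block of $y_j$ has appeared before, then (5) already fixes the values of $p$ on its orbit. If $40D$ blocks have appeared, then (5) fixes $p$ at $40k$ points, which determines $p$ by (R2).

By (7), each step that is not fresh therefore removes an element from $U_{j-1}$. Fewer than $t$ such steps can follow step $41D$. Thus $h\le41D+40D+t$. □

The proof bounds the length of every chain of the form (7), a quantity closely related to the semi-ladder index studied in [16].

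**Proof of Theorem 1.1:** Run Build-Class. By (2), $M\le d=O(M)$. Lemma 4.1 gives the first assertion, and Lemmas 4.4 and 4.5 give the second. Choose an integer $C$ with $C\ge2^{17}B$, so that also $C\ge 81+41B$. Pad the matrix to size $2^{CM}\times2^{CM}$ with zero columns and repeated rows. This changes neither dimension. □

## 5 Consequences for the discrete VC problem

### 5.1 The running time

**Proof of Theorem 1.2:** Let $c=1/C$ and $K_0\ge C$, and suppose that the distinguishing algorithm exists. Put
$$D(M)=\lfloor K(2^{CM})/C\rfloor .$$
For all $M$ beyond some $M_0$, we have $1\le D(M)\le M$ and, by regularity, $D(M)\le2^{C+1}D(M-1)$.

Given a formula with $N$ clauses, take the least $M>M_0$ with $D(M)M\ge N$, and write $D=D(M)$. For large $N$, minimality gives
$$N\le DM\le2^{C+2}N .$$
Apply Theorem 1.1, with $n=2^{CM}$. A satisfiable formula gives $\mathrm{VC}\ge M=c\lg n$. An unsatisfiable one gives $\mathrm{LD}\le CD\le K(n)$ with probability at least $0.99$. So the supposed algorithm decides satisfiability with bounded error.

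Finding $M$ and building the matrix take time $2^{O(M)}=2^{O(N/K_0)}$. Since $K(n)\le2CD$, the algorithm itself takes time
$$O(2^{2\delta C^2DM})=O(2^{O(\delta N)}).$$
The constants in these exponents are absolute. For $K_0$ large enough and $\delta$ small enough, the total is $O(2^{\eta N})$, contradicting randomized ETH. □

**Proof of Corollary 1.1:** The upper bound was given in Section 1.1. For the lower bound, put
$$K(n)=\left\lfloor \frac{c\lg n}{2g(n)}\right\rfloor.$$
This function tends to infinity, and it is regular because $g$ is nondecreasing. A $g$-approximation of either dimension exceeds $K(n)$ when $\mathrm{VC}\ge c\lg n$, and is at most $K(n)$ when $\mathrm{LD}\le K(n)$. By Theorem 1.2 it cannot be computed in time $O(n^{(\delta c/4)(\lg n)/g})$. □

### 5.2 Combinatorial characterizations

A sequence of deletions as in [13] is a short certificate that the VC dimension is at most one. Our reduction limits such certificates for higher dimensions, even if they need only establish a much weaker bound. The assumption is a nondeterministic form of ETH, of the kind introduced in [5].

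**Theorem 5.1** *Suppose that, for some $\eta>0$, unsatisfiability of 3-CNF formulas with $N$ clauses cannot be recognized in nondeterministic time $O(2^{\eta N})$. There are constants $c,\delta,K_0>0$ such that the following holds for every regular $K$ with $K_0\le K(n)<c\lg n$ for all large $n$. No nondeterministic algorithm running in time $O(n^{\delta K(n)})$ accepts every matrix with $\mathrm{LD}\le K(n)$ and rejects every matrix with $\mathrm{VC}\ge c\lg n$.*

**Proof:** Follow the proof of Theorem 1.2, but guess the tests instead of drawing them. If the formula is unsatisfiable, some guess gives $\mathrm{LD}\le K(n)$, and the matrix is accepted. If it is satisfiable, every guess gives $\mathrm{VC}\ge c\lg n$, and no computation accepts. The time bound is the same as before. □

Suppose, for a fixed $K\ge K_0$, that the matrices of VC dimension at most $K$ are exactly those reducible to the empty matrix by certain rules for deleting rows and columns. A reduction has at most $2n$ steps. Under the hypothesis of Theorem 5.1, the legality of a step cannot be verified in time $O(n^{\delta K-1})$.

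## 6 Conclusions

Under randomized ETH, exhaustive search is optimal for the discrete VC problem, up to a constant factor in the exponent, from exact computation through approximation factors $o(\lg n)$. The same is true for the Littlestone dimension.

Two questions remain. Randomness enters only in the choice of the tests, and an explicit family of tests satisfying Lemma 4.4 would give the same bounds for deterministic algorithms under ordinary ETH. We also do not know the best constant in the exponent of $n^{\Theta((\lg n)/g)}$.

## References

[1] S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM Transactions on Computation Theory*, 1(1), 2009.

[2] A. Abboud, A. Rubinstein, and R. Williams. Distributed PCP theorems for hardness of approximation in P. In *FOCS*, 2017.

[3] S. Ames, C. Hazay, Y. Ishai, and M. Venkitasubramaniam. Ligero: lightweight sublinear arguments without a trusted setup. In *CCS*, 2017.

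[4] S. Ballet and J. Pieltant. On the tensor rank of multiplication in any extension of $\mathbb F_2$. *Journal of Complexity*, 27, 2011.

[5] M. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, and S. Schneider. Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. In *ITCS*, 2016.

[6] I. Cascudo, R. Cramer, C. Xing, and C. Yuan. Amortized complexity of information-theoretically secure MPC revisited. In *CRYPTO*, 2018.

[7] R. Downey, P. Evans, and M. Fellows. Parameterized learning complexity. In *COLT*, 1993.

[8] M. Frances and A. Litman. Optimal mistake bound learning is hard. *Information and Computation*, 144, 1998.

[9] A. Garcia and H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *Journal of Number Theory*, 61:248–273, 1996.

[10] V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu. Parameterized inapproximability hypothesis under exponential time hypothesis. In *STOC*, 2024.

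[11] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

[12] Karthik C. S., B. Laekhanukit, and P. Manurangsi. On the parameterized complexity of approximating dominating set. *Journal of the ACM*, 66(5), 2019.

[13] N. Linial, Y. Mansour, and R. L. Rivest. Results on learnability and the Vapnik-Chervonenkis dimension. In *FOCS*, pages 120–129, 1988.

[14] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[15] P. Manurangsi. Improved inapproximability of VC dimension and Littlestone's dimension via (unbalanced) biclique. In *ITCS*, 2023.

[16] P. Manurangsi. On the computational complexity of (extended) threshold dimension and (semi-)ladder index. arXiv:2607.28355, 2026.

[17] P. Manurangsi and A. Rubinstein. Inapproximability of VC dimension and Littlestone's dimension. In *COLT*, 2017.

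[18] C. H. Papadimitriou and M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. *Journal of Computer and System Sciences*, 53:161–170, 1996.

[19] A. Polishchuk and D. A. Spielman. Nearly-linear size holographic proofs. In *STOC*, 1994.

[20] A. Rubinstein. Hardness of approximate nearest neighbor search. In *STOC*, 2018.

[21] K. W. Shum, I. Aleshnikov, P. V. Kumar, H. Stichtenoth, and V. Deolalikar. A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert-Varshamov bound. *IEEE Transactions on Information Theory*, 47:2225–2241, 2001.

[22] H. Stichtenoth. *Algebraic Function Fields and Codes.* Second edition, Springer, 2009.

[23] L. R. Welch and E. R. Berlekamp. Error correction for algebraic block codes. U.S. Patent 4,633,470, 1986.
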